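\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pr}{\mathbb P}
\newcommand{\ep}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\ee}{\mathrm e}
\newcommand{\Dset}{\mathcal D}
\newcommand{\Aset}{\mathcal A}
\newcommand{\vU}{\boldsymbol U}
\newcommand{\wh}{\widehat}
\newcommand{\Psuc}{\pr(\mathrm{suc})}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal small-error tropical group testing\\ with delays and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

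\begin{document}
\maketitle

\begin{abstract}
A tropical group test returns the least value of cycle threshold (Ct) level plus delay among the samples in a pool. We find the asymptotically optimal number of non-adaptive tests for recovering all levels with vanishing error probability. We assume that the $N$ items are independent, that $K=N^\alpha$ are defective on average ($0<\alpha<1$), and that the levels of defectives have a known distribution on a fixed finite set. For every fixed finite set of delays the answer is $c^*K\ln N$, where $c^*$ solves an optimisation problem involving only single-test quantities. Above this number an $O(N\ln^2N)$-time decoder succeeds. Below it, every design and decoder fail with probability tending to one. The result holds for a class of `masking' channels, which includes noiseless tropical tests, tropical tests with Gaussian or symmetric noise, and additive viral loads read with Gaussian noise by a saturating assay. For tropical tests with unrestricted integer delays we obtain closed forms. The optimal number is $(6/\pi^2)K\ln K$ without noise. With Gaussian noise of variance $\sigma^2$ it is $K\ln K/\Li_2(1-\ee^{-1/(8\sigma^2)})$, provided that the weakest level accounts for at most half of the defectives.
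\end{abstract}

\section{Introduction}

\subsection{Tropical group testing, delays and noise}

In group testing, a few defective items in a large population are identified by testing pools of items; see \cite{survey} for a survey. A classical test only reports whether its pool contains a defective. A PCR test reports more: it gives the Ct value, the number of amplification cycles after which virus is detected. Since this value is on a logarithmic scale, the strongest sample dominates a pool. Wang, Gabrys and Vardy \cite{wang} therefore proposed the \emph{tropical} model
\begin{equation}\label{eq:trop}
 Y_t=\min_i\,(U_i+x_{ti}).
\end{equation}
Here $U_i$ is the level of item $i$, with $U_i=\infty$ for a non-defective. The \emph{delay} $x_{ti}$ is the cycle at which sample $i$ is added to test $t$, with $x_{ti}=\infty$ if it is left out. Delays allow a weak sample to be seen in a pool that also holds a strong one.

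Delays make a protocol harder to run, and real Ct values are read with error. One would therefore like to know how many tests are needed for a given set of delays and a given noise, and how much delays can ever save. We answer both questions to first order, for non-adaptive testing in the sparse regime.

\subsection{Earlier work}

The constructions of \cite{wang} and of Kwan and Wang \cite{kwan} are for zero-error recovery. The small-error theory was begun by Paligadu, Johnson and Aldridge \cite{pja}, whose paper is our starting point. They treat noiseless tests without delays, under Bernoulli designs. When $K=N^\alpha$, their tropical DD algorithm succeeds with about $\ee\max\{\alpha,1-\alpha\}K\ln N$ tests, and they show that Bernoulli designs need about $\ee K\ln K$ tests. They leave four directions open: designs of near-constant column weight, noise, random levels, and delays. They also note the difficulty of proving guarantees for the additive PCR model of Bharadwaja and Murthy \cite{bm}, which \eqref{eq:trop} approximates. Error bounds for the LASSO in that model appear in \cite{das}. With one level, no noise and distinct delays, \eqref{eq:trop} becomes cascaded group testing \cite{mirza}, whose small-error version is studied in \cite{mcmorrow}.

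For noiseless classical tests, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{optimal} proved that the optimal number over all non-adaptive designs is
\begin{equation}\label{eq:classical}
 \max\Big\{\frac{1-\alpha}{\ln 2},\ \frac{\alpha}{(\ln 2)^2}\Big\}K\ln N .
\end{equation}
Exact-recovery thresholds have since been found for noisy binary tests \cite{chen,spex} and for threshold tests (see \cite{spot}). The converse bounds in those works concern particular random designs, and optimality over all designs is left open in both \cite{spex} and \cite{spot}.

\subsection{Our contributions}

We take the items to be independent, with $K=N^\alpha$ defectives on average. The level distribution, which has finite support, and the noise are fixed and known.

Our main result is a sharp threshold at
\[
 T=c^*K\ln N
\]
for every fixed finite set of delays and every regular masking channel (Definition~\ref{def:channel}). Roughly, a channel is masking if adding a known defective to a pool never makes the test more informative. The constant $c^*$ is given in Definition~\ref{def:scheme}. Theorem~\ref{thm:ach} attains it with an $O(N\ln^2N)$-time decoder. Theorem~\ref{thm:conv} shows that below it the success probability tends to zero for all non-adaptive designs and all decoders. The theorems cover \eqref{eq:trop} with no noise, Gaussian noise or symmetric noise. They also cover the model of \cite{bm}, with finitely many levels and a ceiling on the measurable load.

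We then measure the value of delays. For noiseless tests and $\alpha\ge \ln2/(1+\ln 2)\approx0.409$, the optimum without delays equals the classical value \eqref{eq:classical}, whereas one sufficiently late pause of the machine saves more than a third of the tests (Corollary~\ref{cor:noiseless}). With unrestricted integer delays, Theorem~\ref{thm:dilog} shows that the threshold is
\[
 \frac{K\ln K}{\Li_2(\gamma)},\qquad \Li_2(\gamma)=\sum_{n\ge1}\frac{\gamma^n}{n^2}.
\]
Here $\gamma=1$ for noiseless tropical tests. For Gaussian noise $\gamma=1-\ee^{-1/(8\sigma^2)}$, and we require that the weakest level has conditional probability at most $1/2$.

Our proofs build on several existing ideas. Spatial coupling with a seed, followed by a clean-up based on expansion, comes from \cite{optimal,spex}. The benefit of fixing column weights was shown in \cite{jas}. The use of positive correlation in group testing converses is due to Aldridge \cite{aldridge}. Conditional mutual information bounds are familiar from multiple-access channels and from \cite{atia}.

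Two further ideas are needed. First, delays and noise mix the levels, so that an outcome no longer says which level caused it. We run one decoding wave for each level and show that some wave can always advance (Lemma~\ref{lem:schedule}). This is in the spirit of rate splitting \cite{rimoldi}. Second, in an arbitrary design the tests containing an item may overlap heavily. We prove that, for increasing symmetric functions of these tests, overlap can lower the expectation by at most a factor $N^{o(1)}$ (Lemma~\ref{lem:decouple}). This yields the exact error exponent needed for a converse over all designs.

Section~\ref{sec:model} gives the model and defines $c^*$. Section~\ref{sec:alg} describes the design and decoder, which are analysed in Section~\ref{sec:ach}. Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:delay} evaluates the benefit of delays.

\section{Notation and model}\label{sec:model}

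\subsection{Items, tests and channels}

Fix $\alpha\in(0,1)$, an integer $d\ge1$, and positive $\theta_1,\dots,\theta_d$ with sum $1$. Write
\[
 K=N^\alpha,\qquad p=K/N,\qquad \ell=\ln N,\qquad [d]=\{1,\dots,d\},\qquad \Dset=[d]\cup\{\infty\}.
\]
The levels $\vU=(U_1,\dots,U_N)$ are independent, with $\pr(U_i=r)=\pi_r$, where $\pi_r=p\theta_r$ for $r\in[d]$ and $\pi_\infty=1-p$. A decoder maps the design and outcomes to an estimate $\wh\vU$, and $\Psuc=\pr(\wh\vU=\vU)$. Information is measured in nats, $h$ is the binary entropy function, and `with high probability' means with probability $1-o(1)$ as $N\to\infty$.

Let $\Lambda$ be a fixed non-empty finite set of non-negative integer delays. A design is a matrix $(x_{ti})\in(\Lambda\cup\{\infty\})^{T\times N}$. The \emph{slot} $(t,k)$ is the set $\{i:x_{ti}=k\}$. The \emph{intensity} of a set of items is $p$ times its size. We write $t\ni i$ if $x_{ti}<\infty$.

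The \emph{state} of a test is the array $n=(n_{k,r})_{k\in\Lambda,r\in[d]}$ that counts its items of each delay and finite level. Let $e_{k,r}$ be the unit arrays, and put $e_{k,\infty}=0$. Given $\vU$, the outcomes are independent, and a test in state $n$ has outcome law $Q_n$, with density $q_n$ relative to a common measure. We call $Q$ the \emph{channel}. Its Chernoff coefficients are
\[
 \rho_s(n,n')=\int_{\{q_nq_{n'}>0\}}q_n^{1-s}q_{n'}^{s},\qquad s\in[0,1].
\]

\begin{definition}\label{def:channel}
A channel is \emph{regular} if:
\begin{itemize}
\item[(R1)] for some integer $M\ge1$ we have $Q_n=Q_{n\wedge M}$, the minimum being taken in each coordinate;
\item[(R2)] $\int_{\{q_nq_{n'}>0\}}(q_n+q_{n'})\ln^2(q_{n'}/q_n)<\infty$ for all $n,n'$;
\item[(R3)] for all distinct $r,r'\in\Dset$ there is $k\in\Lambda$ with $Q_{e_{k,r}}\ne Q_{e_{k,r'}}$.
\end{itemize}
It is \emph{masking} if, for every fixed state $m$:
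\begin{itemize}
\item[(M1)] $\rho_s(n+m,n'+m)\ge\rho_s(n,n')$ for all $n,n',s$;
\item[(M2)] for every random state $\xi$, the mutual information $I(\xi;Y)$ is no larger when $Y\sim Q_{\xi+m}$ than when $Y\sim Q_\xi$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:channels}
Let $v(n)=\min\{k+r:n_{k,r}>0\}$, with $v(0)=\infty$, and let $Z$ be standard normal. Appendix~\ref{app:channels} shows that the following channels are regular and masking.
\begin{itemize}
\item[(a)] \emph{Noiseless tropical tests:} $Y=v(n)$.
\item[(b)] \emph{Gaussian noise:} $Y=v(n)+\sigma Z$, where $\sigma>0$ and $\infty+\sigma Z=\infty$.
\item[(c)] \emph{Symmetric noise:} with a fixed probability less than $1$, the value $v(n)$ is replaced by a uniform element of the range of $v$.
\item[(d)] \emph{Additive loads with a ceiling:} as in (b), but with $v(n)$ replaced by
\[
 \max\Big\{v_0,\ -\log_b\sum_{k,r}n_{k,r}\,b^{-k-r}\Big\},
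\]
where $b>1$ is the amplification per cycle and $v_0\le1$ is any real constant.
\end{itemize}
\end{example}

\subsection{The threshold}

A design may use pools of several shapes, and may treat some items differently from others. Let $\Aset$ be a finite set of \emph{classes}, with positive weights $w_a$ summing to $1$. A \emph{kind} is a pair $\kappa=(a,r)\in\Aset\times[d]$, with weight $w_\kappa=w_a\theta_r$. For a set $S$ of kinds, put $w(S)=\sum_{\kappa\in S}w_\kappa$.

A \emph{pool type} is an array $\nu\in[0,\infty)^{\Aset\times\Lambda}$, and we put $\nu_k=\sum_a\nu_{a,k}$. In an \emph{ideal pool} of type $\nu$, the numbers of defectives of kind $(a,r)$ at delay $k$ are independent Poisson variables with means $\nu_{a,k}\theta_r$. Let $\xi$ be its state, let $\xi_S$ be the part due to kinds in $S$, and let $Y\sim Q_\xi$. Define
\[
 I_S(\nu)=I(\xi_S;Y\mid\xi_{S^c}),\qquad
 E^{r,r'}_{k,s}(\nu)=-\ln\ep\,\rho_s(\xi+e_{k,r},\,\xi+e_{k,r'}).
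\]
The second quantity depends on $\nu$ only through $(\nu_k)_{k\in\Lambda}$. Finally, put $\beta_{r'}(s)=\alpha$ for $r'<\infty$, and $\beta_\infty(s)=\alpha+s(1-\alpha)$. Then for $r<r'$,
\begin{equation}\label{eq:beta}
 N\pi_r^{1-s}\pi_{r'}^s=\Theta\big(N^{\beta_{r'}(s)}\big).
\end{equation}

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of weighted classes, finitely many pool types $\nu^j$ with \emph{rates} $\lambda_j>0$, and numbers $s_a(r,r')\in[0,1]$, such that
\begin{align}
 \sum_j\lambda_jI_S(\nu^j)&\ge(1-\alpha)\,w(S)&&\text{for every set $S$ of kinds},\tag{A}\\
 \sum_j\lambda_j\sum_k\nu^j_{a,k}E^{r,r'}_{k,s}(\nu^j)&\ge w_a\,\beta_{r'}(s)&&\text{for all $a\in\Aset$ and $r<r'$ in $\Dset$}.\tag{B}
\end{align}
In (B) we take $s=s_a(r,r')$ and omit terms with $\nu^j_{a,k}=0$. The \emph{cost} of the scheme is $\sum_j\lambda_j$, and $c^*$ is the infimum of the costs of all schemes.
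\end{definition}

Condition (A) says that the kinds in $S$ can be located once the others are known. Condition (B) says that each item can be classified once all other items are known. For noiseless tropical tests one class suffices and both conditions are elementary; see Corollary~\ref{cor:noiseless}.

A slot is \emph{saturated} if it has at least $M$ items of each finite level. By (R1), a further item in such a slot has no effect. With $\theta_{\min}=\min_r\theta_r$, put
\[
 \chi(u)=-dM\ln\big(1-\ee^{-\theta_{\min}u/(2M)}\big),
\]
and note that $u\chi(u)\to0$ both as $u\to0$ and as $u\to\infty$. The \emph{unit pool} of class $a$ has $\nu_{a,k}=1$ for all $k$, and no other class.

\begin{lemma}\label{lem:basic}
For a regular channel there are $C_0,c_0>0$ with the following properties.
\begin{itemize}
\item[(i)] If $\nu_k>0$, then $0\le E^{r,r'}_{k,s}(\nu)\le\chi(\nu_k)$.
\item[(ii)] Unless $\rho_s(n,n')$ vanishes identically, $\ln(q_{n'}/q_n)$ has second moment at most $C_0^2$ under each tilted density $q_n^{1-s}q_{n'}^s/\rho_s(n,n')$ on $\{q_nq_{n'}>0\}$. If $\nu_k>0$, then $E^{r,r'}_{k,s}(\nu)$ is $C_0$-Lipschitz in $s$.
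\item[(iii)] The unit pool of class $a$ has $\sum_kE^{r,r'}_{k,1/2}\ge c_0$ for all $r<r'$, and $I_S\ge c_0$ whenever $S$ contains a kind of class $a$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), H\"older's inequality gives $\rho_s\le1$. The relevant coefficient equals $1$ when slot $k$ is saturated. Splitting each level in that slot into $M$ equal parts shows that saturation has probability at least $\ee^{-\chi(\nu_k)}$.

For (ii), there are finitely many pairs of laws, and each non-zero $\rho_s$ is positive and continuous on $[0,1]$. The moment bound follows from (R2) and $q_n^{1-s}q_{n'}^s\le q_n+q_{n'}$. The derivative of $\ln\rho_s$ is the tilted mean, so $\rho_s\le\ee^{C_0|s-s'|}\rho_{s'}$, and we average this over $\xi$.

Part (iii) follows from (R3), because the empty state and each one-item state have positive probability.
\end{proof}

By (iii), schemes exist. By (R1), $I_S$ is bounded. Hence $0<c^*<\infty$.

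We use Harris's inequality, the Efron--Stein inequality and the bounded differences inequality \cite{blm}, and the method of types \cite[Chapter 11]{cover}. Harris's inequality states that $\ep\prod_if_i\ge\prod_i\ep f_i$ for non-negative functions of independent real variables that are all increasing or all decreasing.

\section{Description of the design and algorithm}\label{sec:alg}

\subsection{Preparing the channel}

Fix a regular channel and $c>c^*$. Take a scheme of cost less than $c$, and increase its rates slightly, keeping the cost below $c$. Then (B), and (A) for non-empty $S$, are strict. By Lemma~\ref{lem:basic}(ii) we may move every $s_a(r,r')$ into $(0,1)$.

The decoder will quantise each outcome to a finite alphabet, and then replace it by a uniform letter with a small probability. Take increasing finite partitions that generate the $\sigma$-field of the finitely many densities $q_n$. By martingale convergence, $I_S$ and $\rho_s$ (for $0<s<1$) converge along them to their original values. They are also continuous in a finite channel. So this processing can be chosen to preserve (R3) and the strict inequalities.

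In Sections~\ref{sec:alg} and~\ref{sec:ach} we may therefore assume that:
\begin{itemize}
\item the outcome alphabet is finite, and every $q_n(y)$ is positive;
\item for some $\eta>0$, (A) holds with $1-\alpha+5\eta$ in place of $1-\alpha$, and (B) holds with $\beta_{r'}(s)+3\eta$ in place of $\beta_{r'}(s)$.
\end{itemize}

\subsection{The test design}

The tests are arranged in a bounded number of \emph{compartments}. In a compartment, each participating item has a prescribed number of entries at each delay. These entries go into distinct, uniformly random tests, independently for different items and compartments.

Let $B\ge W\ge2$ be constants, chosen later. Up to rounding, divide the items into $B$ equal \emph{blocks}, and divide each block into classes in proportions $w_a$.

\paragraph{Main compartments.}
For $z=W,\dots,B+W-1$, \emph{window} $z$ consists of the positions $z-W+1,\dots,z$. Position $b$ holds block $b$, read modulo $B$, so each block lies in $W$ windows. For each window $z$ and pool type $j$, compartment $(z,j)$ has $\lceil\lambda_jK\ell/B\rceil$ tests. Each item of class $a$ in the window has
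\begin{equation}\label{eq:entries}
 \Big\lfloor\frac{\lambda_j\nu^j_{a,k}\,\ell}{w_aW}\Big\rfloor
\end{equation}
entries at delay $k$ in it. Thus each test resembles an ideal pool of type $\nu^j$, with each position supplying a fraction $1/W$ of the intensity.

\paragraph{Auxiliary compartments.}
Let $P_{k,r}$ be the outcome law for an item of level $r$ added at delay $k$ to an ideal pool of intensity $u_0$, all at delay $k$. It is within $u_0$ of $Q_{e_{k,r}}$ in total variation. Fix $u_0>0$ so small that the families $(P_{k,r})_{k\in\Lambda}$, for $r\in\Dset$, are distinct.

An \emph{auxiliary system of depth $L$} on a set $V$ of items has one compartment for each $k\in\Lambda$. This compartment has $\lceil Lp|V|/u_0\rceil$ tests, and each item of $V$ has $L$ entries in it, all at delay $k$. We use a \emph{label} system of depth $\lceil\sqrt\ell\rceil$ on all items. We also use a \emph{seed} system of depth $\lceil C_{\rm s}\ell\rceil$ on blocks $1,\dots,W-1$, where $C_{\rm s}$ is a constant not depending on $B$ or $W$.

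\subsection{The decoder}

The decoder keeps a \emph{front} $b_\kappa$ for each kind $\kappa$: blocks $1,\dots,b_\kappa$ have been searched for that kind. A kind is \emph{finished} when $b_\kappa=B$. In a window, a defective counts as \emph{known} if its kind $\kappa$ is finished or its position is at most $b_\kappa$. The known fraction of kind $\kappa$ in window $z$ is therefore
\begin{equation}\label{eq:front}
 x^z_\kappa=\begin{cases}1,&\kappa\text{ finished},\\
 \min\{1,\max\{0,(b_\kappa-z+W)/W\}\},&\text{otherwise}.\end{cases}
\end{equation}
For $x\in[0,1]^{\Aset\times[d]}$, split an ideal pool of type $\nu^j$ as $\xi=\zeta+\xi'$, by putting each defective of kind $\kappa$ into $\zeta$ with probability $x_\kappa$. The two parts are independent. Define $P_{j,x}(y\mid n)=\ep\,q_{n+\xi'}(y)$.

\begin{enumerate}
\item \textbf{Seed and labels.} For each seed item, let $\wh U_i$ maximise $\sum_{t\ni i}\ln P_{x_{ti},r}(Y_t)$ over $r\in\Dset$, using the seed system. Give every other item a \emph{label}, by the same rule over $r\in[d]$ in the label system, and set $\wh U_i=\infty$. Set all fronts to $W-1$.

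\item \textbf{Waves.} While some kind is unfinished, choose an unfinished kind $\kappa=(a,r)$ as in Lemma~\ref{lem:schedule}. For each item $i$ of class $a$ and label $r$ in block $b_\kappa+1$, compute
\begin{equation}\label{eq:wave}
 \sum_{t\ni i}\ln\frac{P_{j,x^z}(Y_t\mid\wh\zeta_t+e_{x_{ti},r})}{P_{j,x^z}(Y_t\mid\wh\zeta_t)}.
\end{equation}
The sum is over main tests, $(z,j)$ is the compartment of $t$, and $\wh\zeta_t$ is the state of the known defectives in $t$ other than $i$, according to $\wh\vU$. Set $\wh U_i=r$ for those items scoring at least $(1-\alpha+2\eta)\ell$. Increase $b_\kappa$ by one.

\item \textbf{Clean-up.} Repeat the following $\lceil\log_2N\rceil$ times. For all $i$ simultaneously, replace $\wh U_i$ by a maximiser over $r\in\Dset$ of
\begin{equation}\label{eq:clean}
 \ln\pi_r+\sum_{t\ni i}\ln q_{\wh\xi_t+e_{x_{ti},r}}(Y_t).
\end{equation}
The sum is over main tests, and $\wh\xi_t$ is the state of $t$ without $i$, according to $\wh\vU$.
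\end{enumerate}

The design has $O(N\ell)$ entries and the decoder makes $O(\ell)$ passes through them. It therefore uses $O(N\ln^2N)$ arithmetic operations.

\section{Analysis of the algorithm: achievability}\label{sec:ach}

\begin{theorem}\label{thm:ach}
Let the channel be regular, and let $c>c^*$. For suitable constants $W$, $C_{\rm s}$ and $B$, the design of Section~\ref{sec:alg} has at most $cK\ln N$ tests for large $N$, and its decoder has $\Psuc\to1$.
\end{theorem}

\subsection{Proof outline}

With high probability, each block has $(1+o(1))w_\kappa K/B$ defectives of each kind $\kappa$. We fix such a $\vU$ throughout this section. Nothing else about the prior is used, so the theorem also holds for the combinatorial prior of \cite{pja}.

An \emph{oracle score} is a score \eqref{eq:wave} or \eqref{eq:clean} computed from the true levels of the other items. Lemma~\ref{lem:oracle} controls oracle scores, and Lemma~\ref{lem:expand} shows that few actual scores differ much from them. Lemma~\ref{lem:schedule} uses (A) to keep the waves moving. Condition (B) then removes the remaining errors.

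\subsection{Oracle scores and expansion}

The \emph{background} of item $i$ in test $t$ lists the numbers of other defectives in $t$ by block, kind and delay, each capped at $M$. For an entry of $i$ at delay $k$, let $\ep^*$ denote expectation when the background is that of the compartment's ideal pool, with state $\xi$, and $Y\sim Q_{\xi+e_{k,U_i}}$.

\begin{lemma}\label{lem:oracle}
There is an event $\mathcal T$ of probability $1-o(1)$ with the following property. Let $\psi$ be a fixed real function of the compartment, delay, background and outcome of an entry. Then, uniformly in the item $i$ and in $u\in\mathbb R$,
\[
 \pr\Big(\mathcal T\cap\Big\{\sum_{\text{entries of }i}\psi\ge u\Big\}\Big)\le2\ee^{-u}\prod\big(\ep^*\ee^{\psi}+o(1)\big).
\]
The product is over the entries of $i$ in compartments where $\psi$ is not identically zero.
\end{lemma}

\begin{proof}
Defectives enter a given test independently, so its capped counts converge in law to those of the ideal pool. Changing the choices of one defective moves the empirical distribution of these counts in a compartment by $O(1/K)$. By bounded differences, all the empirical distributions are within $o(1)$ of their ideal laws with high probability. Call this event $\mathcal T$.

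On $\mathcal T$, the same holds, with a slightly larger tolerance, after the entries of $i$ are deleted. This weaker event depends only on the other items, so we condition on their choices. Suppose that $i$ sampled its tests with replacement, with a fresh outcome for each sample. Its terms would be independent, and Markov's inequality would give the bound without the factor $2$. The true experiment is this one conditioned on the tests being distinct, an event of probability $1-o(1)$.
\end{proof}

\begin{lemma}\label{lem:expand}
For each $\epsilon>0$ there is $\epsilon'>0$ such that the following holds with high probability. For every set $A$ of at most $\epsilon'K$ items, at most $|A|/2$ items $i$ have $\epsilon\ell$ or more main tests that meet $A\setminus\{i\}$.
\end{lemma}

\begin{proof}
Fix $A$ of size $m\ge1$, and a set $A'$ of size $\lfloor m/2\rfloor+1\le m$. Below, $C$ and $C'$ are constants not depending on $\epsilon'$. Expose the at most $Cm\ell$ main entries of $A\cup A'$ one at a time. Call an entry a \emph{repeat} if its test has already been used. Whatever the past, this has probability at most $C'm/K\le C'\epsilon'$.

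A test with $u\ge2$ of these entries gives $u-1\ge u/2$ repeats. So if every item of $A'$ has the stated property, there are at least $m\epsilon\ell/4$ repeats. The probability that this happens for some $A$ and $A'$ is at most
\[
 N^{2m}\,2^{Cm\ell}\,(C'\epsilon')^{m\epsilon\ell/4}.
\]
This is at most $N^{-m}$ for small $\epsilon'$. Now sum over $m$.
\end{proof}

\subsection{Some wave can always advance}

Let $\Phi(x)=\sum_j\lambda_jI(\zeta;Y)$, where the $j$th term refers to the splitting $\xi=\zeta+\xi'$ of an ideal pool of type $\nu^j$. Since the $q_n(y)$ are bounded below, $\Phi$ is continuously differentiable on the cube. We claim that
\begin{equation}\label{eq:grad}
 \partial_{(a,r)}\Phi(x)=\theta_r\sum_{j,k}\lambda_j\nu^j_{a,k}\,
 \ep\,D\big(P_{j,x}(\cdot\mid\zeta+e_{k,r})\,\big\|\,P_{j,x}(\cdot\mid\zeta)\big).
\end{equation}
Write $P_1$ and $P_0$ for the two laws on the right. The derivative of a Poisson expectation $\ep f(n)$ in its mean is $\ep[f(n+1)-f(n)]$. So moving intensity in coordinate $(k,r)$ from $\xi'$ to $\zeta$ changes $H(Y\mid\zeta)$ at rate
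\[
 \ep\Big[H(P_1)-H(P_0)+\sum_y\big(P_1(y)-P_0(y)\big)\ln P_0(y)\Big]=-\ep\,D(P_1\|P_0).
\]
It leaves $H(Y)$ unchanged, and \eqref{eq:grad} follows.

Consider a defective of unfinished kind $\kappa$ in block $b_\kappa+1$. By \eqref{eq:entries} and \eqref{eq:grad}, the ideal mean of its oracle score \eqref{eq:wave} is $G_\kappa\ell+O(1)$, where
\[
 G_\kappa=\frac1{w_\kappa W}\sum_{z=b_\kappa+1}^{b_\kappa+W}\partial_\kappa\Phi(x^z).
\]

\begin{lemma}\label{lem:schedule}
If $W$ is large enough, the following holds for every $B$ and every position of the fronts. If any kind is unfinished, then some unfinished kind has $G_\kappa\ge1-\alpha+4\eta$.
\end{lemma}

\begin{proof}
Let $S$ be the set of unfinished kinds, and use \eqref{eq:front} to define $x^z$ for all integers $z$. As $z$ decreases, $x^z$ moves from the indicator vector $\mathbf 1_{S^c}$ to the all-ones vector $\mathbf 1$. For $\kappa\in S$, the increment $x^{z-1}_\kappa-x^z_\kappa$ is $1/W$ if $b_\kappa+1\le z\le b_\kappa+W$, and zero otherwise. The path has bounded length and $\nabla\Phi$ is uniformly continuous. Hence, as $W\to\infty$, uniformly in the fronts,
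\[
 \sum_{\kappa\in S}w_\kappa G_\kappa=\Phi(\mathbf 1)-\Phi(\mathbf 1_{S^c})+o(1)=\sum_j\lambda_jI_S(\nu^j)+o(1).
\]
The second equality is the chain rule for mutual information. The last sum is at least $(1-\alpha+5\eta)w(S)$, and the result follows.
\end{proof}

The numbers $G_\kappa$ do not depend on the outcomes. So the order of the wave steps is deterministic, and their number is bounded.

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We work on $\mathcal T$, and choose $W$ by Lemma~\ref{lem:schedule}.

\emph{Seed and labels.} Apply Lemma~\ref{lem:oracle} with $\psi=\frac12\ln(P_{k,r'}/P_{k,U_i})$ for each $r'\ne U_i$. It shows that a system of depth $L$ prefers a wrong level to $U_i$ with probability at most $2d\varrho^L$, where $\varrho<1$ does not depend on $B$ or $W$. Choose $C_{\rm s}$ with $\varrho^{C_{\rm s}}\le\ee^{-2}$. Then with high probability the whole seed is correct, and only $o(K)$ defectives have wrong labels. The label system uses $o(K\ell)$ tests and the seed uses $O(W/B)K\ell$. For large $B$ the total number of tests is thus at most $cK\ell$.

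Each summand in \eqref{eq:wave} and \eqref{eq:clean} is bounded. So we can fix $\epsilon>0$ such that changing fewer than $\epsilon\ell$ summands changes a score by less than $\eta\ell/2$. We assume the conclusion of Lemma~\ref{lem:expand} for this $\epsilon$.

\emph{Waves.} Consider one step, and let $\psi$ be the summand of the oracle score. A non-defective has $\ep^*\ee^\psi=1$. Its oracle score therefore exceeds $(1-\alpha+\eta)\ell$ with probability at most $N^{-(1-\alpha+\eta)+o(1)}=o(p)$. For a defective of the kind being sought, apply Lemma~\ref{lem:oracle} to $-\tau\psi$ with $\tau>0$ small, using
\[
 \ln\ep^*\ee^{-\tau\psi}=-\tau\,\ep^*\psi+O(\tau^2).
\]
By Lemma~\ref{lem:schedule}, its oracle score is below $(1-\alpha+3\eta)\ell$ with probability $o(1)$. So with high probability there are only $o(K)$ exceptions of either sort.

Let $U_i'=U_i$ if $i$ is a defective whose block has been searched for its kind, and let $U_i'=\infty$ otherwise. Suppose that $A=\{i:\wh U_i\ne U_i'\}$ has size $o(K)$ before the step. Actual and oracle summands differ only in tests that meet $A\setminus\{i\}$. So an item can join $A$ only if it is a wrongly labelled defective, one of the exceptions above, or one of the at most $|A|/2$ items in Lemma~\ref{lem:expand}. Thus $|A|=o(K)$ after the step. By induction, the waves end with $o(K)$ errors.

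\emph{Clean-up.} Fix a class $a$ and $r<r'$, and put $s=s_a(r,r')$. For an item of class $a$ and level $r$, take $\psi=s\ln(q_{\xi+e_{k,r'}}/q_{\xi+e_{k,r}})$. Then $\ep^*\ee^\psi=\exp(-E^{r,r'}_{k,s}(\nu^j))$. By Lemma~\ref{lem:oracle}, \eqref{eq:entries} and the strengthened (B), the oracle score of $r$ fails to beat that of $r'$ by $\eta\ell$ with probability at most
\[
 (\pi_{r'}/\pi_r)^s\,N^{\eta-\beta_{r'}(s)-3\eta+o(1)}.
\]
There are $O(N\pi_r)$ such items, so by \eqref{eq:beta} the expected number of failures is $o(1)$. Items of level $r'$ are treated in the same way, with $1-s$ in place of $s$. Hence, with high probability, the true level of every item wins by $\eta\ell$ in the oracle scores.

By Lemma~\ref{lem:expand}, each round now at least halves the number of errors. After $\lceil\log_2N\rceil$ rounds none remain.
\end{proof}

\section{Converse results}\label{sec:conv}

\begin{theorem}\label{thm:conv}
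Let the channel be regular and masking, and let $c<c^*$. For every sequence of non-adaptive designs with $T\le cK\ln N$, and every sequence of decoders, $\Psuc\to0$.
\end{theorem}

\subsection{Proof outline and a reduction}\label{sec:reduce}

We show that a design whose success probability stays away from zero nearly satisfies (A) and (B), and so yields a scheme of cost close to $c$. Proposition~\ref{prop:info} deals with (A), and Proposition~\ref{prop:local} with (B). By conditioning, we may assume that the design is deterministic.

We first simplify it. With high probability every slot of intensity greater than $\ell^2$ is saturated. Replace the contents of each such slot by the fixed counts $(M,\dots,M)$. This changes the joint law of levels and outcomes by $o(1)$ in total variation. At most $|\Lambda|T\ell^2/(p\ell^4)=o(N)$ items now lie in more than $\ell^4$ tests. Reveal their levels to the decoder, and condition on them.

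It therefore suffices to prove bounds that are uniform over \emph{reduced designs}. These have $N'=(1-o(1))N$ items, each in at most $\ell^4$ tests, and every slot has intensity at most $\ell^2$. In addition, a known fixed \emph{offset} $m_t$ is added to the state of test $t$. We write $\nu^t_k$ for the intensity of slot $(t,k)$. If the items are partitioned into classes, $w_a$ is the fraction in class $a$, and $\nu^t_{a,k}$ is the intensity of class $a$ in slot $(t,k)$.

\subsection{The information bound}

\begin{proposition}\label{prop:info}
Fix $\delta>0$. Suppose that, for some partition into classes and some set $S$ of kinds, a reduced design has
\[
 \sum_tI_S(\nu^t)\le\big((1-\alpha)w(S)-\delta\big)K\ell .
\]
Then $\Psuc=o(1)$.
\end{proposition}

\begin{proof}
Reveal the identities and levels of the defectives with kind outside $S$, and call the other defectives \emph{hidden}. Let $\zeta_t$ and $\xi_t$ be the states of the revealed and hidden defectives in test $t$, capped at $M$. Let $\bar q_t$ be the density of $Y_t$ given $\zeta_t$, and put
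\[
 \iota_t=\ln\frac{q_{\xi_t+\zeta_t+m_t}(Y_t)}{\bar q_t(Y_t)}.
\]
By Poisson approximation, $(\xi_t,\zeta_t)$ is within $O(p\ell^2)$ in total variation of its counterpart in an ideal pool. Mutual information is uniformly continuous in the input law on a finite set. Using (M2) to remove the offset, we get $\ep\iota_t\le I_S(\nu^t)+o(1)$.

The second moment of $\iota_t$ is bounded, since $\iota_t\le-\ln\pr(\xi_t\mid\zeta_t)$ and $\pr(\iota_t<-u)\le\ee^{-u}$. Regard $\iota_t$ as a function of the levels in test $t$ and of that test's independent noise. Each non-empty set of these variables occurs in at most $\ell^4$ tests. Applying Cauchy--Schwarz to each term of the orthogonal (Hoeffding) decomposition gives
\[
 \Var\sum_t\iota_t\le\ell^4\sum_t\Var\iota_t=O(K\ell^5).
\]
The hypothesis forces $w(S)\ge\delta$. So with high probability there are $(w(S)+o(1))K$ hidden defectives, and
\[
 \sum_t\iota_t\le u:=\big((1-\alpha)w(S)-\delta/2\big)K\ell .
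\]

On this event, the probability of success is at most $\ee^u$ times its value when the $Y_t$ are drawn independently from the $\bar q_t$. In that experiment, $\wh\vU$ and $\vU$ are independent given what was revealed. Any one configuration with $j$ hidden defectives has conditional probability at most $(p/(1-p))^j$. Therefore
\[
 \Psuc\le o(1)+\exp\big(u-(1-\alpha)w(S)K\ell+o(K\ell)\big)=o(1).\qedhere
\]
\end{proof}

\subsection{Overlapping tests}

The next lemma compares the tests around one item, which may overlap in any way, with independent tests.

\begin{lemma}\label{lem:decouple}
Fix integers $M$ and $J$, a finite set of colours, and numbers $\mu_{g,1},\dots,\mu_{g,J}\ge0$ for each colour $g$. Consider $\Delta=O(\ell)$ coloured tests. A test of colour $g$ consists of $J$ disjoint sets of items, called cells, of sizes $\lfloor\mu_{g,j}/p\rfloor$. Mark each item independently with probability $p$, and let $X_t\in\{0,\dots,M\}^J$ count the marked items in the cells of $t$, capped at $M$. Let $X^*$ be the corresponding array of independent Poisson variables with means $\mu_{g,j}$, capped at $M$.

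If $F\ge0$ is increasing and is invariant under colour-preserving permutations of the tests, then
\[
 \ep F(X)\ge N^{-o(1)}\,\ep F(X^*),
\]
uniformly in $F$ and in the cells.
\end{lemma}

\begin{proof}
Let $\Delta_g$ be the number of tests of colour $g$, and let $P_g^*$ be the law of $X^*_t$ for that colour. The function $F$ depends only on the empirical distributions $P=(P_g)$ within the colours. There are $\ell^{O(1)}$ possibilities for $P$. So for some $P$, with each $P_g$ supported within the support of $P_g^*$,
\[
 \ep F(X^*)\le\ell^{O(1)}F(P)\,\ee^{-R},\qquad R=\sum_g\Delta_gD(P_g\|P_g^*).
\]
It suffices to show that, with probability at least $\ee^{-R-o(\ell)}$, the array $X$ dominates some array with empirical distributions $P$. The \emph{top} value for colour $g$ has $M$ in each cell with $\mu_{g,j}>0$, and $0$ elsewhere.

\emph{Heavy cells.} Call an item \emph{heavy} if it lies in at least $\sqrt\ell$ of the tests. The heavy items have total intensity $O(\sqrt\ell)$. Call a cell heavy if its heavy items have intensity at least $\ell^{-1/10}$. Let $\mathcal B$ be the event that every heavy cell has at least $M$ marks.

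Let $\pr'$ mark the heavy items with probability $\ell^{1/5}p$ instead of $p$. Each heavy cell then has at least $M$ marks with probability $1-o(1)$. Harris's inequality gives $\pr'(\mathcal B)\ge\ee^{-o(\ell)}$. Also $\ep(d\pr'/d\pr)^2\le\exp(O(\ell^{2/5}\ell^{1/2}))$. By Cauchy--Schwarz,
\[
 \pr(\mathcal B)\ge\frac{\pr'(\mathcal B)^2}{\ep(d\pr'/d\pr)^2}\ge\ee^{-o(\ell)}.
\]

\emph{Groups.} Two tests \emph{conflict} if the non-heavy items that they share have intensity at least $\ell^{-1/10}$. Each test has $O(\ell^{3/5})$ conflicts. Fix an integer $n$, and greedily form disjoint groups of $n$ tests, each of one colour and without conflicts. Only $o(\ell)$ tests are left over. Each of these takes its top value with probability bounded away from zero.

Let $P_g^{(n)}$ be the empirical distribution of $n$ values that has $\lfloor nP_g(x)\rfloor$ copies of each non-top value $x$, the rest being top. For a group $G$ of colour $g$, let $\mathcal B_G$ be the following increasing event: after the counts in heavy cells are reset to $M$, the group dominates an array with empirical distribution $P_g^{(n)}$.

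From the non-heavy cells of $G$, delete the heavy items and the items shared between two tests of $G$. Each cell loses intensity at most $n\ell^{-1/10}$, and what remains of the cells is disjoint. The remaining counts are therefore within $o(1)$ in total variation of the corresponding entries of $X^*$. Hence
\[
 \pr(\mathcal B_G)\ge(n+1)^{-(M+1)^J}\ee^{-nD(P_g^{(n)}\|P_g^*)}-o(1)\ge\ee^{-n(D(P_g\|P_g^*)+\epsilon_n)}
\]
for large $N$, where $\epsilon_n\to0$ as $n\to\infty$, uniformly in $P_g$.

Suppose that $\mathcal B$ and every $\mathcal B_G$ occur, and that all leftover tests are top. Then $X$ dominates an array in which each non-top $x$ occurs at most $\Delta_gP_g(x)$ times in colour $g$. Lowering some top values gives an array with empirical distributions exactly $P$. By Harris's inequality, these events occur together with probability at least $\exp(-R-\epsilon_n\Delta-o(\ell))$. Let $N\to\infty$, and then $n\to\infty$.
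\end{proof}

\subsection{Ambiguous items}

We need a form of the classical bound of Shannon, Gallager and Berlekamp \cite{sgb}.

\begin{lemma}\label{lem:sgb}
Let $P=\prod_{t\le\Delta}P_t$ and $P'=\prod_{t\le\Delta}P'_t$ be product densities, where $(P_t,P_t')$ has Chernoff coefficients $\rho_{t,s}$. Suppose that each $\ln(P_t'/P_t)$ has second moment at most $C_0^2$ under every tilted density. For $b\in\mathbb R$, put $F=\min_{0\le s\le1}\ee^{sb}\prod_t\rho_{t,s}$. Then
\[
 F\,\ee^{-C_0\sqrt\Delta}\le\int\min\{P,\ee^bP'\}\le F .
\]
\end{lemma}

\begin{proof}
If some pair is mutually singular, all three terms vanish. Otherwise let $s$ be a minimiser, and put $Z=b+\ln(P'/P)$. The integral equals $F\,\ep_s\min\{\ee^{-sZ},\ee^{(1-s)Z}\}$, where $\ep_s$ refers to the tilted product density. This gives the upper bound. By minimality, $\ep_sZ$ is zero if $0<s<1$, non-negative if $s=0$, and non-positive if $s=1$. In each case the minimum is at least $\ee^{-|Z-\ep_sZ|}$. Jensen's inequality and $\Var_sZ\le C_0^2\Delta$ give the lower bound.
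\end{proof}

Fix $r<r'$. For an item with $U_i=r$, let $R_i$ be the posterior probability of $\vU$ with its $i$th entry changed to $r'$, divided by the posterior probability of $\vU$. The next lemma only requires that the outcomes are independent given $\vU$, each with a law determined by the levels in its own test.

\begin{lemma}\label{lem:rivals}
Suppose that each item lies in at most $\ell^4$ tests, and that each test has intensity $O(\ell^2)$. For each $i$, let $f_i\in[0,1]$ be a function of the levels of the other items that share a test with $i$. Suppose that:
\begin{itemize}
\item[(i)] $f_i$ does not increase when an item is made non-defective;
\item[(ii)] $\ep[\min\{1,R_i\}\mid\vU]\ge N^{-o(1)}f_i$ whenever $U_i=r$, uniformly in $i$ and $\vU$;
\item[(iii)] $p\sum_i\ep f_i\ge N^{\delta}$ for a fixed $\delta>0$.
\end{itemize}
Then $\Psuc=o(1)$.
\end{lemma}

\begin{proof}
Put $Z=\sum_i\II(U_i=r)f_i$, so that $\ep Z\ge\theta_rN^\delta$. Let $\Gamma$ be the maximum, over items $j$, of the number of defectives that equal $j$ or share a test with $j$. By Chernoff's bound, $\pr(\Gamma>\ell^7)=o(N^{-3})$.

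Let $Z_j$ be the value of $Z$ when $U_j$ is set to $\infty$. By (i), $0\le Z-Z_j\le\Gamma$. Each term of $Z$ is affected by at most $\Gamma$ defectives, so $\sum_j(Z-Z_j)\le\Gamma Z$. The Efron--Stein inequality gives
\[
 \Var Z\le\sum_j\ep(Z-Z_j)^2\le\ep[\Gamma^2Z]\le\ell^{14}\,\ep Z+o(1).
\]
So with high probability $Z\ge\ep Z/2$ and $\Gamma\le\ell^7$.

Fix such a $\vU$. By greedy colouring, there is a set of items of level $r$, no two sharing a test, on which $\sum f_i\ge Z/\Gamma$. On this set the variables $\min\{1,R_i\}$ are independent. By (ii), the mean of their sum tends to infinity, and its variance is at most its mean. Hence $\sum_iR_i\to\infty$ in probability, so the posterior probability of $\vU$ tends to zero in probability.

Finally, for any $\epsilon>0$, the probability that the decoder succeeds while this posterior probability is at most $\epsilon$ is itself at most $\epsilon$.
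\end{proof}

\begin{proposition}\label{prop:local}
For each $\delta>0$ there is a finite set $\Sigma\subset[0,1]$, not depending on $N$, with the following property. In a reduced design, call item $i$ \emph{ambiguous} if there are $r<r'$ such that
\begin{equation}\label{eq:ambig}
 \sum_{t\ni i}E^{r,r'}_{x_{ti},s}(\nu^t)\le(\beta_{r'}(s)-\delta)\ell\qquad\text{for all }s\in\Sigma .
\end{equation}
If at least $\delta N$ items are ambiguous, then $\Psuc=o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: discarding atypical items.} Call a slot \emph{moderate} if its intensity lies in $[1/C_1,C_1]$. The sum of $\chi(\nu^t_k)$ over all items and all non-moderate slots containing them is at most
\[
 c|\Lambda|N\ell\sup_{u\notin[1/C_1,C_1]}u\chi(u).
\]
For large $C_1$, Markov's inequality shows that all but $\delta N/4$ items contribute at most $\delta\ell/10$ to this sum. Similarly, for large $C_2$, all but $\delta N/4$ items lie in at most $C_2\ell$ moderate slots. Only $O(N/\ell)$ items lie in a slot of intensity below $\ell^{-2}$.

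Discard all these exceptions. There remains a set $\mathcal W$ of $\Omega(N)$ ambiguous items with a common pair $r<r'$. For $i\in\mathcal W$, let $\mathcal M_i$ be the set of tests in which the slot of $i$ is moderate.

\emph{Step 2: rounding.} Let $\Sigma$ be a grid of mesh at most $\delta/(10(C_0C_2+1))$. For a large integer $G$, put
\[
 \tilde\nu^t_k=\min\big\{G,\ \max\{0,(\lfloor G\nu^t_k\rfloor-1)/G\}\big\}.
\]
As $G\to\infty$, the capped ideal states for $\nu^t$ and $\tilde\nu^t$ become uniformly close in total variation. In a moderate slot $E\le\chi(1/C_1)$. So for large $G$ this rounding changes each relevant $E$ by at most $\delta/(10C_2)$. Drop the other, non-negative, terms of \eqref{eq:ambig}, and use Lemma~\ref{lem:basic}(ii). We obtain
\begin{equation}\label{eq:rounded}
 \sum_{t\in\mathcal M_i}E^{r,r'}_{x_{ti},s}(\tilde\nu^t)\le(\beta_{r'}(s)-0.8\delta)\ell\qquad\text{for all }s\in[0,1].
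\end{equation}

\emph{Step 3: the functions $f_i$.} Put $b=\ln(\pi_{r'}/\pi_r)$. Let $\xi_t$ be the state of test $t$ without item $i$ and without the offset. Define
\[
 F_i(\xi)=\min_{0\le s\le1}\ \ee^{sb}\prod_{t\in\mathcal M_i}\rho_s(\xi_t+e_{x_{ti},r},\ \xi_t+e_{x_{ti},r'})\in[0,1].
\]
Let $f_i=F_i(\xi)$ if $i\in\mathcal W$ and every non-moderate slot containing $i$ is saturated by the other items. Let $f_i=0$ otherwise.

By (M1), $f_i$ is increasing in the states, which gives (i) of Lemma~\ref{lem:rivals}. If $f_i>0$, only the tests in $\mathcal M_i$ contribute to $R_i$. Restoring the offsets can only increase $F_i$. So Lemma~\ref{lem:sgb} gives (ii), with a factor $\ee^{-O(\sqrt\ell)}$.

\emph{Step 4: the mean of $f_i$.} Generate $\vU$ by giving each item an independent latent level with law $\theta$, and then marking it as defective with probability $p$. Fix $i\in\mathcal W$. With high probability, each slot of intensity $u\ge\ell^{-2}$ in a test containing $i$ has $(1+o(1))\theta_ju/p$ items other than $i$ of each latent level $j$. Condition on such latent levels. Now $f_i$ is an increasing function of the independent marks.

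A slot of intensity $u$ containing $i$ is saturated with probability at least $\ee^{-\chi(u)}$, as in Lemma~\ref{lem:basic}(i). By Step 1 and Harris's inequality, requiring saturation costs a factor at most $N^{\delta/10}$.

For $t\in\mathcal M_i$, choose a cell of $\lfloor\theta_j\tilde\nu^t_k/p\rfloor$ items other than $i$, of latent level $j$, inside slot $(t,k)$. This is possible because $\nu^t_k\ge(1+G^{-2})\tilde\nu^t_k$. Ignoring the items outside these cells only decreases $F_i$. Apply Lemma~\ref{lem:decouple}, giving test $t$ the colour $(x_{ti},\tilde\nu^t)$. We get
\[
 \ep f_i\ge N^{-\delta/10-o(1)}\,\ep F_i(\xi^*),
\]
where the $\xi^*_t$ are independent ideal states with intensities $\tilde\nu^t$.

Finally, consider the independent observations $(\xi^*_t,Y_t)$, $t\in\mathcal M_i$, with joint density $P$ when $i$ has level $r$, and $P'$ when it has level $r'$. The upper bound of Lemma~\ref{lem:sgb}, applied given $\xi^*$, shows that $\int\min\{P,\ee^bP'\}\le\ep F_i(\xi^*)$. Unconditionally, these observations have Chernoff coefficients $\exp(-E^{r,r'}_{x_{ti},s}(\tilde\nu^t))$, and their tilted laws are mixtures of those in Lemma~\ref{lem:basic}(ii). So the lower bound of Lemma~\ref{lem:sgb}, with \eqref{eq:beta} and \eqref{eq:rounded}, gives
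\[
 \ep F_i(\xi^*)\ge N^{-\alpha+0.8\delta-o(1)}.
\]
Thus $p\sum_i\ep f_i\ge N^{\delta/2}$ for large $N$, and Lemma~\ref{lem:rivals} applies.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Suppose that, along a subsequence, there are reduced designs with $T\le cK\ell$ and $\Psuc$ bounded away from zero. Fix $0<\delta<\alpha/4$. By Proposition~\ref{prop:local}, for large $N$ fewer than $\delta N$ items are ambiguous.

Put the ambiguous items in a class $0$, with all $s_0(r,r')=1/2$. For each other item and each pair $r<r'$, choose $s\in\Sigma$ for which the inequality in \eqref{eq:ambig} fails. Classify these items by their vectors of choices, which define the numbers $s_a(r,r')$. Discard empty classes. The number of classes is at most a constant $A_\delta$.

Take the $\nu^t$ as pool types, each with rate $1/(K\ell)$. The total rate is at most $c$. For a class $a\ne0$, sum the chosen inequalities over its items and divide by $N\ell$. For large $N$, the left side of (B) is then at least
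\[
 (N'/N)\,w_a(\beta_{r'}(s)-\delta)\ge(1-2\delta/\alpha)\,w_a\beta_{r'}(s).
\]
By Proposition~\ref{prop:info}, for large $N$ every constraint in (A) holds up to an additive error $\delta/A_\delta$.

Fix one such $N$, and divide all rates by $1-2\delta/\alpha$. Add the unit pool of each class at rate $\delta/(c_0A_\delta)$. If class $0$ is present, add its unit pool at a further rate $2\delta/c_0$. By Lemma~\ref{lem:basic}(iii), the result is a scheme. Hence
\[
 c^*\le\frac{c}{1-2\delta/\alpha}+\frac{3\delta}{c_0}.
\]
Letting $\delta\to0$ gives $c^*\le c$, a contradiction.
\end{proof}

\section{The value of delays}\label{sec:delay}

\subsection{Noiseless tests with a fixed set of delays}

For $\nu\in[0,\infty)^\Lambda$ and $S\subseteq[d]$, put
\[
 \theta(S)=\sum_{r\in S}\theta_r,\qquad \mu(y)=\sum_{k+r\le y}\nu_k\theta_r,\qquad \mu_S(y)=\sum_{k+r=y,\ r\in S}\nu_k\theta_r .
\]

\begin{corollary}\label{cor:noiseless}
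For noiseless tropical tests, $c^*$ is the infimum of $\sum_j\lambda_j$, over finite families of $\nu^j\in[0,\infty)^\Lambda$ and $\lambda_j>0$, subject to
\[
 \sum_j\lambda_jI_S(\nu^j)\ge(1-\alpha)\theta(S)\quad(S\subseteq[d]),\qquad\sum_j\lambda_jJ(\nu^j)\ge\alpha,
\]
where
\[
 I_S(\nu)=\sum_y\ee^{-\mu(y)+\mu_S(y)}\,h\big(\ee^{-\mu_S(y)}\big),\qquad
 J(\nu)=-\sum_{k:\nu_k>0}\nu_k\ln\big(1-\ee^{-\mu(d+k)}\big).
\]
If $\alpha\ge\ln2/(1+\ln2)$, then $c^*=\alpha/(\ln2)^2$ for $\Lambda=\{0\}$, while $c^*\le\alpha/0.73$ for $\Lambda=\{0,d\}$.
\end{corollary}

\begin{proof}
For $r<r'$ we have $\rho_s(\xi+e_{k,r},\xi+e_{k,r'})=\II(v(\xi)\le r+k)$. This does not depend on $s$, so $s=0$ is best in every class, and the classes can be merged. The most demanding pair in (B) is $(d,\infty)$, which gives $J$. Also $I_S=H(Y\mid\xi_{S^c})$. Revealing the indicators $\II(Y=y)$ in increasing order of $y$ gives its formula.

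Suppose that the slots in use have delays at least $d$ apart, and intensities $u_1,\dots,u_m$ in order. The outcome then determines $V$, the first slot containing a defective, with $V=\infty$ if there is none. Put $x=\theta(S)$. Then
\begin{equation}\label{eq:first}
 I_S\ge H(V\mid\xi_{S^c})=\sum_{j=1}^m\ee^{-u_1-\dots-u_{j-1}}\,\ee^{-u_j(1-x)}h(\ee^{-u_jx})\ge x\,H(V).
\end{equation}
The last step holds because $\ee^{-u(1-x)}h(\ee^{-ux})$ vanishes at $x=0$ and is concave in $x$. Indeed, its derivative is $-u\ee^{-u}\ln(1-z)/z$ with $z=\ee^{-ux}$, which increases with $z$.

For $\Lambda=\{0\}$, the maximum of $J(\nu)=-\nu\ln(1-\ee^{-\nu})$ is $(\ln2)^2$, attained at $\nu=\ln2$. There $H(V)=\ln2$. So in the stated range of $\alpha$, the rate $\alpha/(\ln2)^2$ is both necessary and sufficient.

For $\Lambda=\{0,d\}$, take $(u_1,u_2)=(0.36,0.83)$. Then $J>0.73$ and $H(V)>1.09$. In the stated range, $(1-\alpha)/1.09\le\alpha/0.73$.
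\end{proof}

Since $(\ln2)^2/0.73<0.66$, a single pause saves more than a third of the tests in this range.

\subsection{Unrestricted delays}

\begin{theorem}\label{thm:dilog}
Consider either noiseless tropical tests, with $\gamma=1$, or tropical tests with Gaussian noise and $\theta_d\le1/2$, with $\gamma=1-\ee^{-1/(8\sigma^2)}$. Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] With at most $(1+\epsilon)K\ln K/\Li_2(\gamma)$ tests, and integer delays bounded independently of $N$, an $O(N\ln^2N)$-time decoder has $\Psuc\to1$.
\item[(ii)] With at most $(1-\epsilon)K\ln K/\Li_2(\gamma)$ tests, $\Psuc\to0$ for all decoders and all non-adaptive designs with integer delays, however fast the delays grow with $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let
\[
 g(x)=-\ln(1-\gamma\ee^{-x})=\sum_{n\ge1}\frac{\gamma^n\ee^{-nx}}n .
\]
This function is decreasing and convex, and $\int_0^\infty g=\Li_2(\gamma)$.

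\emph{Part (i).} Use one class and one pool type, with $m$ slots of intensity $u$ at delays $G\ge d$ apart. Take $s=1/2$ for pairs of finite levels, and a small $s=s_0>0$ for pairs $(r,\infty)$.

Consider an item in the $j$th slot. With probability $\ee^{-ju}$, no other defective lies in the first $j$ slots. On this event the noiseless outcomes for two finite levels differ by at least $1$, so $\rho_{1/2}\le1-\gamma$. For a pair $(r,\infty)$ they differ by at least $G-d+1$, so $\rho_{s_0}\le1-\gamma$ once $G$ is large. Hence (B) holds with rate
\[
 \lambda=\frac{\alpha+s_0(1-\alpha)}{u\sum_{j=1}^mg(ju)} .
\]
This tends to $\alpha/\Li_2(\gamma)$ as $s_0\to0$, $u\to0$ and $mu\to\infty$. In the same limit, $H(V)\to\infty$.

As $G\to\infty$, the outcome determines $V$ with vanishing error probability. So by Fano's inequality and \eqref{eq:first}, $I_S\ge\theta(S)H(V)-o(1)$. Thus (A) also holds, if we choose $s_0$, $u$ and $m$ first and $G$ last. Now apply Theorem~\ref{thm:ach}, recalling that $\ln K=\alpha\ell$.

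\emph{Part (ii).} In each test with more than $\lceil\ell^2/p\rceil$ items, keep only that many, taking those of least delay. With high probability each such retained set has an item of level $1$, and then no outcome changes. As in Section~\ref{sec:reduce}, reveal the $o(N)$ items lying in more than $\ell^4$ tests, and treat them as offsets.

Take $(r,r')=(d,\infty)$ in the noiseless case and $(r,r')=(d-1,d)$ in the Gaussian case. Say that $i$ \emph{wins} a test $t\ni i$ if $U_j+x_{tj}>r+x_{ti}$ for every other remaining item $j$. Define
\[
 f_i=\prod_{t\ni i}\big(1-\gamma\,\II(i\text{ wins }t)\big).
\]
We check the conditions of Lemma~\ref{lem:rivals}. Condition (i) is clear.

Changing $U_i$ from $r$ to $r'$ can only affect tests that $i$ wins. In the noiseless case, $f_i=1$ therefore implies $R_i=\pi_\infty/\pi_d\ge1$. In the Gaussian case the change shifts the means of some number $j\le\ell^4$ of these tests by exactly $1$. The standard Gaussian tail bound gives
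\[
 \ep[\min\{1,R_i\}\mid\vU]=\Omega\big((1+j)^{-1/2}\ee^{-j/(8\sigma^2)}\big)=\Omega(\ell^{-2}f_i).
\]
This proves condition (ii).

For condition (iii), suppose that the slot of $i$ in test $t$ has $n$ items, and that earlier slots have $n_-$ items in all. A defective in an earlier slot always stops $i$ from winning. A defective in the same slot does so with probability at least $1/2$. So
\[
 \pr(i\text{ wins }t)\le\ee^{-py_{ti}},\qquad y_{ti}=n_-+(n-1)/2 .
\]
Each winning event is increasing in the levels. By Harris's inequality, $\ep f_i\ge\exp(-\sum_{t\ni i}g(py_{ti}))$.

Set aside the items that have $py_{ti}<\ell^{-2}$ for some $t$. There are at most $T(1+2/(p\ell^2))=o(N)$ of them. The others have $py_{ti}\ge p'(n_-+n/2)$, for a common $p'=(1-o(1))p$. For a convex function, the midpoint rule underestimates the integral. So in each test these items satisfy $\sum_ig(py_{ti})\le\Li_2(\gamma)/p'$. Jensen's inequality over these $(1-o(1))N$ items now gives
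\[
 p\sum_i\ep f_i\ge(1-o(1))K\exp\Big(-(1+o(1))\frac{T\Li_2(\gamma)}K\Big)\ge K^{\epsilon-o(1)} .
\]
Lemma~\ref{lem:rivals} completes the proof.
\end{proof}

For noiseless tests with $\alpha\ge\ln2/(1+\ln2)$, unrestricted delays therefore divide the optimal number of tests by exactly $\pi^2/(6(\ln2)^2)\approx3.42$.

\section{Discussion}

We have found the optimal number of non-adaptive tests for regular masking channels with finitely many levels and delays, and closed forms for tropical tests with unrestricted integer delays. The results are asymptotic. The constants $W$ and $B$ may be large, and we make no claim about laboratory-sized problems.

Several questions remain. For noisy channels, we do not know whether more than one class is ever needed in Definition~\ref{def:scheme}. Theorem~\ref{thm:ach} does not require masking, but the converse does, so channels such as threshold tests are not settled here. Our converses are proved for independent levels, and not for a prior with fixed numbers at each level. It would also be interesting to remove the condition $\theta_d\le1/2$ from Theorem~\ref{thm:dilog}, and to find the analogue of that theorem for additive loads.

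\appendix
\section{The example channels are regular and masking}\label{app:channels}

Condition (R1) holds with $M=1$ for (a)--(c). For (d), take $M$ so large that $M$ copies of any one level at any one delay reach the ceiling. Condition (R2) holds because each log-likelihood ratio is bounded on the common support, or is affine in a Gaussian variable. Condition (R3) holds because a lone item has noiseless value $r+k$.

Fix a state $m\ne0$. In all four cases $v(n+m)=\varphi(v(n))$, where $\varphi$ is increasing and $1$-Lipschitz on finite values. For (a)--(c), $\varphi(v)=\min\{v,v(m)\}$. For (d), $\varphi(v)=\max\{v_0,-\log_b(b^{-v}+L)\}$, where $L$ is the load of $m$. Put $V=v(\xi)$, which takes finitely many values.

In (a) and (c), $\rho_s$ equals $1$ for equal noiseless values, and takes one common value for distinct ones. This gives (M1). Also $I(V;Y)$ is $H(Y)$ minus a constant. The law of $\varphi(V)$ majorises that of $V$, and mixing both with the uniform law preserves this. So $H(Y)$ cannot increase, which gives (M2).

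In (b) and (d), finite values $v,v'$ have
\[
 \rho_s=\exp\Big(-\frac{s(1-s)(v-v')^2}{2\sigma^2}\Big).
\]
If exactly one value is infinite then $\rho_s=0$, and if both are then $\rho_s=1$. So (M1) follows from the Lipschitz property.

For (M2), suppose first that $V$ is always finite. Put $V_\tau=(1-\tau)\varphi(V)+\tau V$ and $Y_\tau=V_\tau+\sigma Z$, for $0\le\tau\le1$. The density $f_\tau$ of $Y_\tau$ satisfies
\[
 \partial_\tau f_\tau=-\partial_y\big(f_\tau\,\ep[V-\varphi(V)\mid Y_\tau=y]\big),\qquad
 \partial_y\ln f_\tau=\frac{\ep[V_\tau\mid Y_\tau=y]-y}{\sigma^2}.
\]
Differentiating the entropy of $Y_\tau$ and integrating by parts gives
\[
 \frac{d}{d\tau}I(V;Y_\tau)=\frac1{\sigma^2}\,\ep\Cov\big(V_\tau,\ V-\varphi(V)\ \big|\ Y_\tau\big)\ge0,
\]
since both arguments are increasing functions of $V$. Thus $I(V;Y_0)\le I(V;Y_1)$.

In general, let $Y_0=\varphi(V)+\sigma Z$ and $Y_1=V+\sigma Z$, and put $A=\II(V<\infty)$. Since $Y_1$ determines $A$,
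\begin{align*}
 I(V;Y_0)&\le H(A)+\pr(A=1)\,I(V;Y_0\mid A=1)\\
 &\le H(A)+\pr(A=1)\,I(V;Y_1\mid A=1)=I(V;Y_1).
\end{align*}
This proves (M2).

\end{document}
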